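\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{Online Learning of Zero-Sum Linear-Quadratic Stochastic Differential Games with Two Candidate Models: The Sharp Price of an Unknown Control Direction, and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the minimizer in a zero-sum linear-quadratic stochastic differential game can keep the expected payoff bounded while learning the model. The minimizer observes only the state, continuously and exactly, and knows that one of two models is true. The maximizer knows which one, and can hide it by injecting noise. For a scalar state whose noise comes only from the maximizer, with the maximizer absent from the drift, we find the exact solvability threshold. It is given by a second-order Riccati inequality in a belief variable. In any dimension, suppose that the maximizer is absent from the drift, and that the drift is stabilizable and known up to the sign of the minimizer's input. We construct a learning algorithm whose expected quadratic cost is at most $g$ times the Riccati-weighted energy of the initial state and the noise, for every $g>g_*$. With the sign known, the factor is $1$. The universal constant $g_*$ satisfies $4\le g_*\le 64/15$, and scalar examples show that no smaller factor is possible. For general pairs of models, we prove that it is undecidable whether the payoff can be kept bounded from a given initial state.
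\end{abstract}

\section{Introduction}

Reinforcement learning (RL) aims to control a system from its observed trajectories when no accurate model is available. In a game, those trajectories are produced jointly with an opponent. The opponent therefore has some control over what can be learned and at what cost.

Zero-sum linear-quadratic stochastic differential games (ZSLQSDG) are a basic model of such a conflict. With known coefficients, closed-loop saddle points on an infinite horizon are characterized by a game-theoretic algebraic Riccati equation (GTARE). See \cite{SYZ} for this characterization, \cite{SY} for solvability conditions, and \cite{Wang25} for a nested iterative solution.

Wang \cite{Wang26} develops semi-model-based and model-free RL algorithms for games in which both controls enter the diffusion. They start from a gain that already guarantees the minimizer a finite payoff, and they use data, generated by both players' inputs, that satisfy a rank condition. Handwerker et al.\ \cite{Hand} study policy iteration and its initialization under control-dependent noise. For online play, Liu and Guo \cite{LG} construct adaptive strategies under additive noise, and Wang, Sun and Malikopoulos \cite{WSM} study regret.

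The closest work is on minimax adaptive control \cite{DB,Vin}. Rantzer \cite{Ran21} bounds the achievable $\ell_2$-gain for finitely many models, including the classical case of an unknown control direction \cite{Nus}, and raises the question of an exact formula for the least gain. Exact solutions of particular discrete-time problems appear in \cite{Ran25,Ho}. In these works the adversary is an additive disturbance of a deterministic system.

In the model of \cite{Wang26} the maximizer also sets the noise level, and with it the speed at which the minimizer can learn. We study the resulting game when the cost of learning is counted in the payoff. We assume no known stabilizing gain and no rank condition. For two candidate models we prove the following.
\begin{itemize}
\item In the scalar game where the maximizer acts only through the diffusion and is the only source of noise, a differential Riccati inequality gives the exact threshold of the maximizer's penalty above which the value is finite. It also gives the value, for all but countably many penalties (Theorem \ref{thm:scalar}).
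\item In any dimension, with the maximizer absent from the drift, ignorance of the control direction costs a factor arbitrarily close to a universal constant $g_*\in[4,64/15]$. The diffusion coefficients may be arbitrary and unknown. No smaller constant works for all plants. For any two drifts with a common solution of their Riccati inequalities, every factor above $6$ suffices (Theorem \ref{thm:main}). Corollary \ref{cor:full} gives a sufficient condition for the full model.
\item For general pairs of models, no algorithm decides whether the value at a given initial state is finite (Theorem \ref{thm:undec}). This result relies on exact observation of quadratic variations.
\end{itemize}
We do not obtain $g_*$ in closed form, and we do not claim that the constant $6$ is optimal.

Several ideas in the proofs are borrowed. Concavity in the belief, and a strategy that tracks one continuation payoff per model, come from games with incomplete information \cite{AM,CR}. Deriving a sharp martingale inequality from a special function is Burkholder's method \cite{Bur}. The local improvement in Lemma \ref{lem:lower} is in the spirit of the stochastic Perron method \cite{BS}. Encoding Diophantine equations in differential equations goes back at least to Adler \cite{Adl}.

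Section \ref{sec:pre} formulates the game. Section \ref{sec:rl} introduces the Riccati inequality and the learning algorithm. Section \ref{sec:perf} proves the three theorems, and Section \ref{sec:ex} gives two examples.

\section{Preliminary}\label{sec:pre}

\subsection{Notation}
\begin{itemize}
\item $\succ$ and $\succeq$ denote the usual orders on symmetric matrices. $[X]$ is the matrix quadratic variation of a continuous semimartingale $X$. We use a version that is a nonanticipating functional of the path \cite{Kar}.
\item The model index $\theta\in\{+,-\}$ is identified with $\pm1$, and $p_\theta(y)=(1+\theta y)/2$. A belief about $\theta$ is represented by its mean $y\in[-1,1]$.
\item A \emph{basis} is a filtered probability space satisfying the usual conditions, with a Brownian motion $(w_1,\dots,w_r)$ for its filtration. $\mathcal U_1$ is the set of progressively measurable $\R^{m_1}$-valued processes with $\E\int_0^\infty|u_1|^2dt<\infty$.
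\item For a concave function $\phi$, the pointwise second derivative $\phi''$ exists almost everywhere. The singular part of its distributional second derivative is nonpositive.
\end{itemize}

\subsection{Zero-Sum Linear-Quadratic Stochastic Differential Games with Two Candidate Models}

For $\theta\in\{+,-\}$, consider the equation in $\R^n$
\begin{equation}\label{sde}
dX=[A^\theta X+B_1^\theta u_1+B_2^\theta u_2]\,dt+\sum_{l=1}^r[C_l^\theta X+D_{l,1}^\theta u_1+D_{l,2}^\theta u_2]\,dw_l,\qquad X(0)=x.
\end{equation}
Player 1 maximizes, and Player 2 minimizes,
\[
J^\theta(x;u_1,u_2)=\E\int_0^\infty\big[\ell(X,u_2)+u_1^\top R_{11}u_1\big]dt,\qquad \ell(x,u_2)=x^\top Qx+u_2^\top R_{22}u_2,
\]
where $Q\succ0$, $R_{22}\succ0$ and $R_{11}\prec0$. For $u_1\in\mathcal U_1$ the payoff lies in $(-\infty,\infty]$. It is finite exactly when $X$ and $u_2$ are square integrable, that is, when the control pair is admissible.

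\begin{definition}
A \emph{strategy} is a progressively measurable map $\pi:[0,\infty)\times C([0,\infty);\R^n)\to\R^{m_2}$ that is locally square integrable along every path and has the following property. For each $\theta$, each basis and each $u_1\in\mathcal U_1$, equation \eqref{sde} with $u_2(t)=\pi(t,X)$ has a solution, and any process that solves it up to a stopping time agrees with that solution until then. The \emph{learning value} is
\[
\mathcal V(x)=\inf_\pi\max_\theta\sup_{u_1}J^\theta(x;u_1,\pi),
\]
where the supremum runs over all bases and all $u_1\in\mathcal U_1$.
\end{definition}

We call \eqref{sde} a \emph{jamming game} if $B_1^\theta=0$, $C_l^\theta=0$, $D_{l,2}^\theta=0$ and $D_{l,1}^\theta=D_{l,1}$. If $\theta$ is known and $(A^\theta,B_2^\theta)$ is stabilizable, the GTARE of this game reduces to the regulator equation
\[
Q+P^\theta A^\theta+A^{\theta\top}P^\theta-P^\theta B_2^\theta R_{22}^{-1}B_2^{\theta\top}P^\theta=0,\qquad P^\theta\succ0,
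\]
together with the sign condition
\begin{equation}\label{known}
R_{11}+\sum_{l=1}^rD_{l,1}^\top P^\theta D_{l,1}\preceq0.
\end{equation}
Then $u_1=0$ is a saddle control. Against any $u_1\in\mathcal U_1$, the least possible value of $\E\int_0^\infty\ell\,dt$ is
\begin{equation}\label{oracle}
x^\top P^\theta x+\E\tr(P^\theta[X]_\infty).
\end{equation}

\section{Reinforcement Learning}\label{sec:rl}

\subsection{A Riccati Inequality in the Belief Variable}

Fix a matrix $P\succ0$. For real $s$ and $\mu$, put
\[
A_{s,\mu}=\sum_\theta\frac{s+\theta\mu}2A^\theta,\qquad B_{s,\mu}=\sum_\theta\frac{s+\theta\mu}2B_2^\theta,
\]
\[
\Gamma(s,\mu)=Q+PA_{s,\mu}+A_{s,\mu}^\top P-PB_{s,\mu}R_{22}^{-1}B_{s,\mu}^\top P.
\]
Thus $\Gamma(s,\theta s)$ is the Riccati operator of model $\theta$ evaluated at $sP$. Since the last term is quadratic,
\begin{equation}\label{scale}
\Gamma(\lambda s,\lambda\mu)\preceq\lambda\Gamma(s,\mu)-(\lambda-1)Q\qquad(\lambda\ge1).
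\end{equation}
For a function $\phi$ on $[-1,1]$, put
\[
L_\phi(y)=y\phi(y)+(1-y^2)\phi'(y),\qquad K_\phi(y)=-\tfrac12(1-y^2)^2\phi''(y),
\]
with $L_\phi(\pm1)=\pm\phi(\pm1)$ and $K_\phi(\pm1)=0$.

\begin{definition}
A \emph{supersolution of level $g$} is a continuous concave function $\phi:[-1,1]\to(0,g]$ such that, at $y=\pm1$ and at almost every $y\in(-1,1)$, there is a $\mu\in\R$ with
\begin{equation}\label{ric}
(\mu-L_\phi)^2\le K_\phi\,(g-\phi),\qquad \Gamma(\phi,\mu)\preceq0.
\end{equation}
It is \emph{regular} if it is a polynomial and, at every $y\in[-1,1]$, we have $\phi''<0$, $\phi<g$, and \eqref{ric} holds with $\Gamma\prec0$.
\end{definition}

\begin{lemma}\label{lem:smooth}
Let $\phi$ be a supersolution of level $g$, and let $g'>g$. Then $\phi$ is a uniform limit of regular supersolutions of level $g'$.
\end{lemma}

\begin{proof}
Take $\lambda>1$ close to $1$, with $\lambda g<g'$. By \eqref{scale}, the function $\lambda\phi$ satisfies \eqref{ric} at level $\lambda g$ with $\Gamma\preceq-(\lambda-1)Q$.

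Concavity and continuity give $(1-|y|)\phi'(y)\to0$ as $|y|\to1$. Choose points of differentiability $\pm y_0$ close to $\pm1$, and replace $\lambda\phi$ outside $[-y_0,y_0]$ by its tangent lines at these points. The resulting function $\chi$ is concave and Lipschitz on $\R$. If $y_0$ is close enough to $1$, then on $[-1,1]$ it is close to $\lambda\phi$ and less than $g'$. Moreover, $\Gamma(\chi,L_\chi)\prec0$ for $y_0\le|y|\le1$, by the endpoint conditions. Hence $\chi$ satisfies \eqref{ric} at level $g'$ almost everywhere on $[-1,1]$, with $\Gamma$ uniformly negative definite.

Let $\rho_\eta(t)=e^{-|t|/\eta}/(2\eta)$ and $\chi_\eta=\chi*\rho_\eta$. These functions are concave, of class $C^2$ and uniformly Lipschitz, and they converge uniformly to $\chi$. We have
\begin{equation}\label{moll}
\int\rho_\eta(t-y)|\chi''(t)|\,dt\le|\chi_\eta''(y)|,\qquad
\int\rho_\eta(t-y)|\chi'(t)-\chi'(y+)|\,dt=\eta|\chi_\eta''(y)|.
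\end{equation}
The first relation discards the singular part of the second derivative. The second follows from Fubini's theorem and the identity $\int_t^\infty\rho_\eta=\eta\rho_\eta(t)$ for $t\ge0$.

We claim that, for small $\eta$, the function $\chi_\eta$ satisfies \eqref{ric} at level $g'$ with $\Gamma\prec0$ on all of $[-1,1]$. Otherwise it fails at points $y_\eta\to y_*$ along a sequence $\eta\to0$. After passing to a subsequence, one of three cases occurs.
\begin{itemize}
\item $|y_*|>y_0$. Then $\chi_\eta\to\chi$ in $C^1$ near $y_*$, so $\mu=L_{\chi_\eta}(y_\eta)$ works.
\item $|y_*|\le y_0$ and $|\chi_\eta''(y_\eta)|\to\infty$. Then every fixed $\mu$ eventually satisfies the first inequality in \eqref{ric}. By concavity there is a $\theta$ with $\chi(y_*)>\phi(\theta)$. The choice $\mu=\theta\chi(y_*)$ works, by \eqref{scale} and the endpoint condition.
\item $|y_*|\le y_0$ and $\chi_\eta''(y_\eta)$ is bounded. Under the density $\rho_\eta(\cdot-y_\eta)$, both $t-y_*$ and $\chi'(t)-\chi_\eta'(y_\eta)$ tend to zero in probability, the latter by \eqref{moll}. Using the first relation in \eqref{moll}, we find points $t_\eta\to y_*$ at which $\chi$ satisfies \eqref{ric} with the uniform margin, and such that
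\[
\chi'(t_\eta)-\chi_\eta'(y_\eta)\to0,\qquad|\chi''(t_\eta)|\le|\chi_\eta''(y_\eta)|+o(1).
\]
The numbers $\mu$ used at $t_\eta$ are bounded and lie within $o(1)$ of the interval allowed at $y_\eta$. The nearest allowed numbers then work.
\end{itemize}
Each case is a contradiction, which proves the claim. The property in the claim survives small $C^2$ perturbations that preserve concavity. Subtract a small multiple of $y^2$ from $\chi_\eta$, and approximate the result in $C^2$ by a polynomial.
\end{proof}

We now define the universal constant. Let $g_*$ be the infimum of the numbers $g$ for which some continuous concave $\phi:[-1,1]\to[1,g]$ satisfies
\begin{equation}\label{gstar}
|L_\phi|+\sqrt{K_\phi\,(g-\phi)}\ \ge\ \sqrt\phi\qquad\text{almost everywhere.}
\end{equation}

\begin{lemma}\label{lem:const}
We have $4\le g_*\le64/15$.
\end{lemma}

\begin{proof}
Write $z=1-y^2$. For $\phi=1+cz$ we have $L_\phi=y(1-cz)$ and $K_\phi=cz^2$. With $c=3/5$ and $g=64/15$, inequality \eqref{gstar} becomes
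\[
|y|(5-3z)+z\sqrt{49-9z}\ \ge\ \sqrt{25+15z}.
\]
The difference of the squares of the two sides is
\[
2z|y|\big[(5-3z)\sqrt{49-9z}-|y|(35-9z)\big].
\]
It is nonnegative, because $(5-3z)^2(49-9z)-(1-z)(35-9z)^2=160z$. This proves the upper bound.

Now let $(\phi,g)$ satisfy \eqref{gstar}. So does $(\lambda\phi,\lambda g)$ for every $\lambda>1$, so it suffices to prove $g\ge4$ when $\phi>1$ on $[-1,1]$. Let $c>0$ be the largest number with $\phi\ge1+cz$. The two functions touch at an interior point $y_*$, and $\phi'(y)\to-2cy_*$ as $y\to y_*$. In every right neighborhood of $y_*$, the set where $\phi''\ge-2c$ has positive measure, since otherwise $\phi$ would fall below the parabola. Pass to the limit in \eqref{gstar} along this set. With $t=c(1-y_*^2)>0$, we obtain
\[
\sqrt{1+t}\le|y_*|\,|1-t|+\sqrt{1-y_*^2}\,\sqrt{t(g-1-t)}.
\]
The Cauchy--Schwarz inequality gives $1+t\le(1-t)^2+t(g-1-t)=1+(g-3)t$. Hence $g\ge4$.
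\end{proof}

\subsection{Online Learning Algorithm}

Let $\psi$ be a regular supersolution of level $g$. Its tangent line at $y$, evaluated at $\theta$, is
\[
\psi_\theta(y)=\psi(y)+(\theta-y)\psi'(y),\qquad\text{so that}\quad\psi_\theta'=(\theta-y)\psi''.
\]
The algorithm treats $\psi_\theta(y)X^\top PX$ as a bound on the future payoff under model $\theta$. Direct computation gives
\begin{equation}\label{ident}
\begin{gathered}
\sum_\theta p_\theta\psi_\theta=\psi,\qquad\sum_\theta p_\theta\psi_\theta'=0,\qquad\sum_\theta p_\theta\psi_\theta''=-\psi'',\\
\sum_\theta\theta p_\theta\psi_\theta=L_\psi,\qquad\sum_\theta\theta p_\theta\psi_\theta'=(1-y^2)\psi''.
\end{gathered}
\end{equation}
A \emph{setting} is a tuple $(\varTheta,\Xi,\kappa,c_1,c_2)$ consisting of a gain $\varTheta\in\R^{m_2\times n}$, a symmetric $n\times n$ matrix $\Xi$ and three real numbers. Put $H^\theta=P(A^\theta+B_2^\theta\varTheta)+(A^\theta+B_2^\theta\varTheta)^\top P$ and
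\begin{align*}
E_0^\theta(y)&=Q+\varTheta^\top R_{22}\varTheta+(\psi_\theta+\kappa\psi_\theta')H^\theta+\psi_\theta'\,\Xi,\\
E_1^\theta(y)&=\psi_\theta-g+2\kappa^2\psi_\theta''+(5\kappa+c_1)\psi_\theta',\\
E_2^\theta(y)&=\psi_\theta-g+(\kappa+c_2)\psi_\theta'.
\end{align*}
The setting is \emph{valid at $y$} if $E_0^\theta\prec0$, $E_1^\theta<0$ and $E_2^\theta<0$ there, for both $\theta$.

\begin{lemma}\label{lem:table}
There are a number $\delta>0$ and a finite list of settings such that $\psi''<0$ on $[-1-\delta,1+\delta]$ and, for each $y\in[-1,1]$, some listed setting is valid on all of $[y-\delta,y+\delta]$.
\end{lemma}

\begin{proof}
Validity is an open condition in $y$. By compactness, it suffices to find a valid setting at each $y\in[-1,1]$.

Take $\mu$ from \eqref{ric} with $\Gamma\prec0$. If $|y|<1$, move $\mu$ slightly so that the first inequality in \eqref{ric} is strict, and define $\kappa$ by $\mu=L_\psi+\kappa(1-y^2)\psi''$. If $|y|=1$, take $\kappa=0$. In both cases $-2\kappa^2\psi''<g-\psi$. Put $\varTheta=-R_{22}^{-1}B_{\psi,\mu}^\top P$.

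By \eqref{ident}, we have $p_\theta(\psi_\theta+\kappa\psi_\theta')=(\psi+\theta\mu)/2$. For any choice of $\Xi$, $c_1$ and $c_2$, it follows that
\[
\sum_\theta p_\theta E_0^\theta=\Gamma(\psi,\mu)\prec0,\qquad
\sum_\theta p_\theta E_1^\theta=\psi-g-2\kappa^2\psi''<0,\qquad
\sum_\theta p_\theta E_2^\theta=\psi-g<0.
\]
Since $\psi_+'-\psi_-'=2\psi''\ne0$, we can choose $\Xi$, $c_1$ and $c_2$ so that $E_i^+(y)=E_i^-(y)$ for $i=0,1,2$. Each common value equals the corresponding average, so the setting is valid at $y$.
\end{proof}

Fix $\varepsilon>0$ and define the observable processes
\[
V=X^\top PX+\varepsilon,\qquad N_1=\int\frac{X^\top P\,d[X]\,PX}{V^2},\qquad N_2=\int\frac{\tr(P\,d[X])}V-N_1.
\]
Both $N_1$ and $N_2$ are nondecreasing, the latter by the Cauchy--Schwarz inequality. Also $d[V]=4V^2dN_1$, so $dV/V=d\log V+2\,dN_1$.

\begin{algorithm}[htbp]
\caption{Online Learning against a Hidden Opponent}\label{alg}
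\begin{algorithmic}[1]
\State \textbf{Input}: $P$, $\psi$, $\varepsilon$, and the number $\delta$ and list of settings from Lemma \ref{lem:table}.
\State \textbf{Initialization}: Let $y$ be the maximizer of $\psi$ on $[-1,1]$.
\Loop
\State Put $\bar y=y$. Select the first listed setting that is valid on $[\bar y-\delta,\bar y+\delta]$.
\State Until $|y-\bar y|=\delta$, apply $u_2=\varTheta X$ and update
\[
dy=\kappa\,(d\log V+2\,dN_1)+V^{-1}X^\top\Xi X\,dt+c_1\,dN_1+c_2\,dN_2.
\]
\State Replace $y$ by the nearest point of $[-1,1]$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{remark}
Algorithm \ref{alg} uses neither $u_1$, nor $B_1^\theta$, nor any diffusion coefficient. Its variable $y$ is not a Bayesian posterior. The gain of a posterior varies inversely with the noise intensity, whereas $\kappa$ depends only on $\bar y$.
\end{remark}

\section{Performance Analysis}\label{sec:perf}

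We first bound the cost of Algorithm \ref{alg}.

\begin{lemma}\label{lem:upper}
Algorithm \ref{alg} is a strategy. There is a constant $h$, depending only on $\psi$, $\delta$ and the list of settings, with the following property. For each $\theta$ and each $u_1\in\mathcal U_1$ there are stopping times $\tau_j\uparrow\infty$ such that every stopping time $\tau\le\tau_j$ satisfies
\[
\E\int_0^\tau\ell\,dt\le(x^\top Px+\varepsilon)\max_{[-1,1]}\psi+\E\Big[g\tr(P[X]_\tau)+h\int_0^\tau|X^\top PB_1^\theta u_1|\,dt\Big]<\infty.
\]
\end{lemma}

\begin{proof}
During one pass through the loop, \eqref{sde} is a linear equation, so it has a unique solution. The gains are bounded. If the passes accumulated at a finite time, $X$ would therefore extend to that time as a continuous semimartingale. The processes driving $y$ would be continuous there, so $y$ could not move by $\delta$ in every pass. Hence the passes do not accumulate. On paths where the recursion is undefined from some time on, set $u_2=0$ from then on. This defines a strategy.

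Under model $\theta$, up to a local martingale,
\[
dV=(X^\top H^\theta X+2X^\top PB_1^\theta u_1)\,dt+V(dN_1+dN_2).
\]
Within a pass, $d[y]=4\kappa^2dN_1$ and $d[V,y]=4\kappa V\,dN_1$. It\^o's formula gives, again up to a local martingale,
\begin{align*}
d\big(V\psi_\theta(y)\big)+\ell\,dt-g\tr(P\,d[X])
={}&X^\top E_0^\theta X\,dt+VE_1^\theta\,dN_1+VE_2^\theta\,dN_2\\
&+2(\psi_\theta+\kappa\psi_\theta')X^\top PB_1^\theta u_1\,dt.
\end{align*}
The first three terms on the right are nonpositive. Let $h$ bound $2|\psi_\theta+\kappa\psi_\theta'|$ on $[-1-\delta,1+\delta]$ for all listed settings.

The derivative $\psi_\theta'=(\theta-y)\psi''$ is positive for $y>1$ and negative for $y<-1$. Thus the projection at the end of a pass does not increase $\psi_\theta(y)$. By concavity, $\psi_\theta(y)\ge\psi(\theta)>0$ at all times. At the initial point, $(\theta-y)\psi'(y)\le0$, so $\psi_\theta(y)\le\max\psi$. Localization completes the proof.
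\end{proof}

For the converse we consider the scalar jamming game
\begin{equation}\label{scalar}
dX=(A^\theta X+B_2^\theta u_2)\,dt+u_1\,dw,\qquad J^\theta=\E\int_0^\infty(qX^2+u_2^2-gu_1^2)\,dt,
\end{equation}
where $q>0$, $g>0$ and $B_2^\theta\ne0$. For this game, supersolutions are taken with $P=1$.

\begin{lemma}\label{lem:lower}
Let $x\ne0$. Suppose that a strategy $\pi$ in \eqref{scalar} satisfies $J^\theta(x;u_1,\pi)\le c<\infty$ for all $\theta$ and all $u_1\in\mathcal U_1$, on every basis. Then there is a supersolution $\phi$ of level $g$ with $x^2\max\phi\le c$.
\end{lemma}

\begin{proof}
\emph{Step 1: partial plays.} Fix a filtered probability space with measure $\mathbb Q$ and a two-dimensional Brownian motion $(W,W')$. Let $\sigma>0$ and $\beta$ be progressively measurable, with $\sigma$, $1/\sigma$ and $\beta$ bounded. Define
\[
dX=\sigma X\,dW,\quad X(0)=x,\qquad k=\pi(t,X)/X,\qquad A^\theta+B_2^\theta k=\bar f+\theta\tilde f.
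\]
A \emph{position} consists of such a pair $(\sigma,\beta)$, a number $y_0\in(-1,1)$, and a stopping time $\tau$ for which $\int_0^\tau(1+k^2)\,dt$ is bounded.

Given a position, let $Z_\theta$ be the stochastic exponential of
\[
\int_0^{\cdot\wedge\tau}\frac{\bar f+\theta\tilde f}\sigma\,dW+\int_0^{\cdot\wedge\tau}\theta\beta\,dW'.
\]
This martingale has bounded quadratic variation, so $\mathbb P_\theta=Z_\theta(\tau)\mathbb Q$ is a probability measure. Under it, $\sup_{t\le\tau}|X(t)|$ has all moments. By Girsanov's theorem, under $\mathbb P_\theta$ the process $X$ solves model $\theta$ up to $\tau$, with the strategy $\pi$ and with $u_1=\sigma X1_{[0,\tau]}\in\mathcal U_1$. After $\tau$ this play has no noise, so its remaining cost is pathwise at least $P^\theta X(\tau)^2$. Therefore
\begin{equation}\label{base}
\E_\theta\Big[\int_0^\tau X^2(q+k^2-g\sigma^2)\,dt+P^\theta X(\tau)^2\Big]\le c.
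\end{equation}

Put
\[
\mathbb P=\sum_\theta p_\theta(y_0)\mathbb P_\theta,\qquad y=\frac{\sum_\theta\theta p_\theta(y_0)Z_\theta}{\sum_\theta p_\theta(y_0)Z_\theta}.
\]
It\^o's formula and Girsanov's theorem give a $\mathbb P$-Brownian motion $(\hat W,\hat W')$ such that, up to $\tau$,
\[
dX=(\bar f+y\tilde f)X\,dt+\sigma X\,d\hat W,\qquad dy=(1-y^2)\big(\sigma^{-1}\tilde f\,d\hat W+\beta\,d\hat W'\big).
\]
For smooth $\psi$, the running payoff plus the drift of $X^2\psi(y)$ is thus $X^2G$, where
\begin{equation}\label{gen}
G=q+k^2+2\psi\bar f+2L_\psi\tilde f-(g-\psi)\sigma^2-K_\psi\big(\sigma^{-2}\tilde f^2+\beta^2\big).
\end{equation}

\emph{Step 2: a maximal function.} Let $\phi_0(y)=\sum_\theta p_\theta(y)P^\theta$. Let $\mathcal C$ be the set of lower semicontinuous functions $\phi\ge\phi_0$ on $(-1,1)$ such that every position satisfies
\begin{equation}\label{class}
\E_{\mathbb P}\Big[\int_0^\tau X^2(q+k^2-g\sigma^2)\,dt+X(\tau)^2\phi(y(\tau))\Big]\le c.
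\end{equation}
Averaging \eqref{base} shows that $\phi_0\in\mathcal C$. Taking $\tau=0$ shows that $x^2\phi\le c$ for all $\phi\in\mathcal C$.

The supremum of a chain in $\mathcal C$ is lower semicontinuous. By the Lindel\"of property, it is the limit of an increasing sequence from the chain, so it belongs to $\mathcal C$ by monotone convergence. Zorn's lemma gives a maximal element $\phi$ of $\mathcal C$.

\emph{Step 3: local improvement.} Let a smooth function $\psi$ touch $\phi$ strictly from below at $y_*$. We claim that there are no constants $\sigma>0$ and $\beta$ such that
\begin{equation}\label{pos}
\inf_{k\in\R}\frac{G}{1+k^2}>0\qquad\text{at }y_*.
\end{equation}
Suppose that such constants exist. The coefficients of the quadratic polynomial $k\mapsto G$ depend continuously on $(y,\psi,\psi',\psi'')$. Hence there are a closed interval $I\subset(-1,1)$ around $y_*$ and a number $\delta>0$ with the following properties:
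\begin{itemize}
\item $\psi\le\phi$ on $I$, and $\psi+\delta\le\phi$ at the endpoints of $I$;
\item $G\ge\delta(1+k^2)$ on $I$ for each of the functions $\psi+\delta'$, $0\le\delta'\le\delta$.
\end{itemize}
Let $\hat\phi=\max(\phi,\psi+\delta)$ on $I$, and let $\hat\phi=\phi$ elsewhere. This function is lower semicontinuous.

Take any position. On the event $\{\hat\phi(y(\tau))>\phi(y(\tau))\}$, extend it with the constants $\sigma$ and $\beta$. Stop when $y$ reaches an endpoint of $I$, or when $a(t)=\int_\tau^t(1+k^2)\,ds$ reaches $1$. Off this event, stop at $\tau$. The result is again a position.

During the extension, the accumulated payoff plus $X^2[\psi(y)+\delta(1-a)]$ has nonnegative drift. It is dominated by a multiple of $\sup X^2$, so it is a submartingale. At the new stopping time, $\psi(y)+\delta(1-a)\le\phi(y)$. Thus \eqref{class} for $\phi$ and the extended position implies \eqref{class} for $\hat\phi$ and the original position. So $\hat\phi\in\mathcal C$, contrary to maximality. This proves the claim.

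\emph{Step 4: the Riccati inequality.} If $K_\psi(y_*)<0$, then \eqref{pos} holds with $\sigma=1$ and $\beta$ large. A bounded lower semicontinuous function that is not concave can be touched strictly from below by a strictly convex parabola. Hence $\phi$ is concave, and it extends continuously to $[-1,1]$. Since $\phi(\theta)\ge P^\theta$, it satisfies \eqref{ric} at the endpoints.

Let $y_*$ be a point where $\phi$ has a second-order expansion, and suppose that $\phi(y_*)>g$ or that \eqref{ric} fails there. Let $\psi$ be the Taylor polynomial with its second derivative slightly decreased. It touches $\phi$ strictly from below, and the same failure holds for $\psi$.

If $\psi(y_*)>g$, then \eqref{pos} holds with $\beta=0$ and $\sigma$ large. Otherwise, evaluating everything at $y_*$, we can choose $K>K_\psi$ and $D>g-\psi$ such that $\Gamma(\psi,\mu)>0$ whenever $(\mu-L_\psi)^2\le KD$.

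We use the S-lemma \cite{PT}: if $F_0,F_1$ are quadratic polynomials, $F_1$ is negative somewhere, and $F_0\ge0$ on $\{F_1\le0\}$, then $F_0+tF_1\ge0$ everywhere for some $t\ge0$. It gives a number $t\ge0$ with
\[
m:=\inf_\mu\big\{\Gamma(\psi,\mu)+t[(\mu-L_\psi)^2-KD]\big\}>0.
\]
Necessarily $t\ge\tilde B^2$, where $\tilde B=(B_2^+-B_2^-)/2$. Increase $t$ slightly, so that $t>\tilde B^2$ and still $m>0$. Take $\sigma^2=tK$ and $\beta=0$. For $\mu=L_\psi-\tilde f/t$, formula \eqref{gen} yields
\[
G\ge q+k^2+2\psi\bar f+2\mu\tilde f+t[(\mu-L_\psi)^2-KD]\ge m,
\]
because $\Gamma(\psi,\mu)=\min_k(q+k^2+2\psi\bar f+2\mu\tilde f)$ for each fixed $\mu$. The coefficient of $k^2$ in $G$ is at least $1-\tilde B^2/t>0$. So \eqref{pos} holds in this case too, contradicting Step 3.

Therefore $\phi\le g$, and \eqref{ric} holds almost everywhere.
\end{proof}

\begin{remark}\label{rem:extra}
Besides \eqref{base}, the proof uses only that $k$ is adapted, locally square integrable, and unchanged before $\tau$ when the position is extended. It therefore remains valid if Player 2 also observes $u_1$, or observes an auxiliary process independent of $(W,W')$. In particular, randomization does not help.
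\end{remark}

We now prove the main results.

\begin{theorem}\label{thm:scalar}
In the scalar jamming game \eqref{scalar}, let $\Phi(g)\in(0,\infty]$ be the infimum of $\max\phi$ over all supersolutions of level $g$, and let $g_c=\inf\{g:\Phi(g)<\infty\}$. Then, for every $x\ne0$:

(i) $x^2\Phi(g)\le\mathcal V(x)\le x^2\Phi(g')$ for all $g'<g$. In particular, $\mathcal V(x)=x^2\Phi(g)$ for all but countably many $g$.

(ii) $\mathcal V(x)$ is finite if $g>g_c$ and infinite if $g<g_c$.
\end{theorem}

\begin{proof}
The lower bound in (i) is Lemma \ref{lem:lower}. For the upper bound, take a supersolution of level $g'$ and approximate it by a regular supersolution $\psi$ of level $g$, using Lemma \ref{lem:smooth}. Since $d[X]=u_1^2\,dt$, Lemma \ref{lem:upper} and monotone convergence give $J^\theta\le(x^2+\varepsilon)\max\psi$. The function $\Phi$ is nonincreasing, so it has at most countably many discontinuities. This proves (i), and (ii) follows.
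\end{proof}

\begin{theorem}\label{thm:main}
Let the dimensions be arbitrary. Assume that $P\succ0$ satisfies
\begin{equation}\label{common}
Q+PA^\theta+A^{\theta\top}P-PB_2^\theta R_{22}^{-1}B_2^{\theta\top}P\preceq0\qquad\text{for both }\theta,
\end{equation}
and that one of the following conditions holds:
\begin{itemize}
\item[(a)] $A^\theta=A$, $B_2^\theta=\theta B_2$ and $g>g_*$;
\item[(b)] $g>6$.
\end{itemize}
Then we have:

(i) If $B_1^\theta=0$ and $x\ne0$, there is a strategy, independent of the diffusion coefficients, such that for all $\theta$, all $u_1\in\mathcal U_1$ and all $T\le\infty$,
\begin{equation}\label{ratio}
\E\int_0^T\ell(X,u_2)\,dt\le g\Big(x^\top Px+\E\tr(P[X]_T)\Big).
\end{equation}

(ii) In a jamming game with $R_{11}+g\sum_lD_{l,1}^\top PD_{l,1}\preceq0$, we have $\mathcal V(x)\le g\,x^\top Px$ for $x\ne0$.

(iii) The constant $g_*$ in (a) is optimal. For every $g\in(0,g_*)$ there is a scalar jamming game with $A^\theta=A$, $B_2^\theta=\theta B_2$, $P=P^+=P^-$ and $R_{11}+gD_{1,1}^2P=0$, in which $\mathcal V(x)=\infty$ for all $x\ne0$. In that game no strategy satisfies \eqref{ratio}, even with an arbitrary constant added to the right side.
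\end{theorem}

\begin{proof}
In case (a),
\[
\Gamma(s,\mu)=s\Gamma(1,1)-(s-1)Q+(s-\mu^2)PB_2R_{22}^{-1}B_2^\top P.
\]
By \eqref{common}, this matrix is negative semidefinite whenever $\mu^2\ge s\ge1$. Hence every function in the definition of $g_*$ is a supersolution at its own level.

In case (b), take $\phi=1+z/2$, where $z=1-y^2$. Then
\[
\phi-|L_\phi|=z\Big(\frac1{1+|y|}+\frac{1+|y|}2\Big)\le\frac32z\le\sqrt{K_\phi\,(6-\phi)}.
\]
So one of the numbers $\mu=\pm\phi$ satisfies the first inequality in \eqref{ric} at level $6$. It satisfies the second by \eqref{scale} and \eqref{common}.

In both cases, Lemma \ref{lem:smooth} provides a regular supersolution $\psi$ of level $g$. Since $\max\psi<g$, we can choose $\varepsilon$ with $(x^\top Px+\varepsilon)\max\psi\le g\,x^\top Px$. Lemma \ref{lem:upper} and monotone convergence give (i). Taking $T=\infty$ gives (ii).

For (iii), consider
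\begin{equation}\label{hard}
dX=(\tfrac12X+\theta u_2)\,dt+u_1\,dw,\qquad J^\theta=\E\int_0^\infty(qX^2+u_2^2-\gamma u_1^2)\,dt.
\end{equation}
Here $P^\pm=P_q:=\frac12+\sqrt{\frac14+q}$. In the normalization of Lemma \ref{lem:lower}, $\Gamma(s,\mu)=q+s-\mu^2$. A supersolution of level $\gamma$ is at least $P_q>1$ at the endpoints, hence everywhere, and it satisfies \eqref{gstar} at level $\gamma$. So none exists when $\gamma<g_*$. By Lemma \ref{lem:lower}, the value is then infinite for every $q>0$ and $x\ne0$. Given $g<g_*$, choose $q$ so small that $\gamma=gP_q<g_*$. Finally, \eqref{ratio} with an added constant would make the value finite.
\end{proof}

\begin{remark}
In case (a), stabilizability of $(A,B_2)$ is the only assumption needed, since we may take $P=P^+=P^-$. For a jamming game, the bracket in \eqref{ratio} with $T=\infty$ is then the optimal cost \eqref{oracle} of a player who knows the sign. Thus $g_*$ is the optimal worst-case competitive ratio, and (ii) is the classical condition \eqref{known} with the factor $g$ inserted.

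For any scalar pair \eqref{scalar}, case (b) applies with $P=\max_\theta P^\theta$. Together with the endpoint conditions, it gives $\max_\theta P^\theta\le g_c\le6\max_\theta P^\theta$.
\end{remark}

The same algorithm applies when both players enter both the drift and the diffusion.

\begin{corollary}\label{cor:full}
Suppose that the assumptions of Theorem \ref{thm:main} hold with auxiliary weights $\tilde Q\succ0$ and $\tilde R\succ0$ in place of $Q$ and $R_{22}$. There is a constant $h$, depending only on $A^\theta$, $B_2^\theta$, $\tilde Q$, $\tilde R$, $P$ and $g$, with the following property. If, for both $\theta$ and all vectors $\xi,u_1,u_2$,
\[
\ell(\xi,u_2)+u_1^\top R_{11}u_1+h|\xi^\top PB_1^\theta u_1|+g\sum_{l=1}^r\big|P^{1/2}(C_l^\theta\xi+D_{l,1}^\theta u_1+D_{l,2}^\theta u_2)\big|^2\le\xi^\top\tilde Q\xi+u_2^\top\tilde Ru_2,
\]
then $\mathcal V(x)\le g\,x^\top Px$ for all $x$.
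\end{corollary}

\begin{proof}
Run Algorithm \ref{alg} with the auxiliary weights. Lemma \ref{lem:upper} and the assumed inequality bound the expected payoff up to $\tau_j$ by $g(x^\top Px+\varepsilon)$. Let $j\to\infty$, applying monotone convergence separately to $\ell$ and to $-u_1^\top R_{11}u_1$. Then let $\varepsilon\to0$.
\end{proof}

We finally show that general pairs of models admit no effective solvability criterion.

\begin{theorem}\label{thm:undec}
There are fixed dimensions $n$, $m_1$, $r$ and a rational initial state $x$ for which the following problem is undecidable. Given two models \eqref{sde} with rational coefficients, with $m_2=1$, $Q=I$, $R_{22}=1$ and $R_{11}=-3I$, decide whether $\mathcal V(x)<\infty$.

The problem remains undecidable under two promises: either $\mathcal V(x)<5$ or $\mathcal V(x)=\infty$, and in each model separately a linear feedback guarantees a payoff below $5$.
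\end{theorem}

\begin{proof}
There is a Diophantine set that is not recursive \cite{Mat}. Introducing unknowns for products, we obtain a fixed system of equations $F_i(k_1,\dots,k_M)=0$ of degree at most two, with an integer parameter, whose solvability in integers is undecidable as the parameter varies.

\emph{Step 1: differential equations.} Let $\mathbf y=(a_j,b_j,c_j,d_j,e_j)_{0\le j\le M}$ be absolutely continuous, with $\mathbf y(0)=0$. Consider the equations
\begin{equation}\label{machine}
\begin{gathered}
\dot a_0=1,\qquad a_0\dot a_j=a_j,\qquad\dot b_j=16\dot a_j(1-c_j),\qquad\dot c_j=16\dot a_jb_j,\\
\dot d_j=\dot a_j^2,\qquad\dot d_jc_0-c_j=\dot e_j^2,\qquad F_i(\dot a_1,\dots,\dot a_M)=0.
\end{gathered}
\end{equation}
Suppose that they hold almost everywhere on $[0,2/5]$. Then $a_j=k_jt$ for real constants $k_j$, with $k_0=1$, and $c_j=1-\cos16k_jt$. By continuity, $c_j\le k_j^2c_0$ throughout the interval. At $t=\pi/8<2/5$ this gives $\cos2\pi k_j=1$. Hence $(k_1,\dots,k_M)$ is an integer solution.

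Conversely, $|\sin kt|\le|k|\,|\sin t|$ for integers $k$. So an integer solution yields a solution of \eqref{machine} on $[0,\infty)$ with $\dot{\mathbf y}$ bounded.

\emph{Step 2: the two models.} The state is $(Y,\xi_0,\xi,\zeta)$, with initial value $x=(1,1,0,0)$, and $u_1=(v_0,v)$. Let
\[
dY=(\tfrac12Y+\theta u_2)\,dt+v_0\,dw_0,\qquad\dot\xi_0=-\xi_0,\qquad\dot\xi=-\xi+v.
\]
Then $\mathbf y=\xi/\xi_0$ satisfies $\dot{\mathbf y}=v/\xi_0$. After multiplication by $\xi_0^2$, each equation in \eqref{machine} says that a rational quadratic form in $\mathbf z=(\xi_0,\xi,v)$ vanishes. A product of two linear forms is a difference of two squares. So the $i$th equation can be written as $|G_i^+\mathbf z|^2=|G_i^-\mathbf z|^2$, with computable rational matrices $G_i^\pm$ of equal and fixed size. Scale them so that $\sum_i|G_i^\theta\mathbf z|^2\le|\mathbf z|^2$. Using independent vector Brownian motions $w^{(i)}$, let
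\[
d\zeta_i=-\zeta_i\,dt+(G_i^\theta\mathbf z)^\top dw^{(i)}.
\]
Put $U=2\xi_0^2+2|\xi|^2+|\zeta|^2$. The drift of $U$ plus the running payoff $\xi_0^2+|\xi|^2+|\zeta|^2-3|v|^2$ is at most $-2\xi_0^2-2|\xi-v|^2-|\zeta|^2$. Thus these coordinates contribute at most $2$ to $J^\theta$.

If $\theta$ is known, Player 2 uses $u_2=-\theta P_1Y$, where $P_1=(1+\sqrt5)/2<3$. The total payoff is then at most $P_1+2<5$.

\emph{Step 3: there is no integer solution.} Player 2 applies $u_2=0$ until time $2/5$ and recovers $v=\dot\xi+\xi$ from the state path. For each $\theta$, the player tests whether
\[
[\zeta_i]_t=\int_0^t|G_i^\theta\mathbf z|^2ds\qquad\text{for all $i$ and all }t\le2/5.
\]
The true index passes almost surely. If both indices passed, \eqref{machine} would hold almost everywhere on $[0,2/5]$, contrary to Step 1. So $\theta$ is identified, and Player 2 applies $u_2=-\theta P_1Y$ afterwards.

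Let $\Pi(t)=(P_1+1)e^{(2/5-t)^+}-1$, which is less than $3$. By It\^o's formula, the process $\Pi Y^2+\int(Y^2+u_2^2-3v_0^2)\,dt$ has drift $(\Pi-3)v_0^2\le0$. Hence $\mathcal V(x)\le\Pi(0)+2<5$.

\emph{Step 4: there is an integer solution.} Let Player 1 use the deterministic control $v=e^{-t}\dot{\mathbf y}$ from Step 1. It is square integrable, and $|G_i^+\mathbf z|=|G_i^-\mathbf z|$ at all times. After deterministic time-dependent orthogonal transformations of the increments of the $w^{(i)}$, the process $(\xi_0,\xi,\zeta)$ is the same in both models. It contributes a finite constant to the payoff.

The coordinate $Y$ is the game \eqref{hard} with $q=1$ and $\gamma=3$, and the other coordinates act only as an independent auxiliary process. If $\mathcal V(x)$ were finite, Lemma \ref{lem:lower} and Remark \ref{rem:extra} would give a supersolution of level $3$ for \eqref{hard}. This is impossible, since $g_*\ge4$.

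Thus $\mathcal V(x)$ is finite exactly when the Diophantine system has no integer solution.
\end{proof}

\section{Examples}\label{sec:ex}

The following bounds are consequences of the theorems and involve no simulation.

\begin{example}
Take \eqref{hard} with $q=0.0101$, so that $P^\pm=1.01$. For $\gamma>1.01$, each of the two games satisfies the assumptions of \cite[Theorem 4.2]{Wang26}, with initial gain $-1.01\,\theta$. Both have the value $1.01x^2$, and in both the maximizer is inactive at the saddle point.

When the sign is unknown and $x\ne0$, every strategy has an infinite worst-case payoff for all $\gamma<4$. Algorithm \ref{alg} keeps the payoff bounded for all $\gamma\ge4.31$, since $1.01\cdot64/15<4.31$. No fixed gain stabilizes both models.
\end{example}

\begin{example}
Let both players enter the diffusion:
\[
dX=(\tfrac12X+\theta u_2)\,dt+(u_1+\tfrac1{10}u_2)\,dw,\qquad J^\theta=\E\int_0^\infty(X^2+u_2^2-14u_1^2)\,dt.
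\]
Choose $\tilde Q=1$, $\tilde R=2$, $P=1+\sqrt3$ and $g=4.3$. Then $gP<12$, and the Cauchy--Schwarz inequality gives $12(u_1+u_2/10)^2\le14u_1^2+u_2^2$. By Corollary \ref{cor:full}, $\mathcal V(x)\le12x^2$.
\end{example}

\end{document}
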